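# Short Proofs of Generic Identifiability for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Király, Theran, Tomioka and Uno showed that the identifiability of a generic low-rank matrix is decided by the mask alone. They also showed that a random coordinate projection of an irreducible variety $X\subseteq\mathbb C^n$ is generically finite, with high probability, once the sampling rate exceeds a constant times $\operatorname{coh}(X)\log n$. We give short, self-contained proofs of both theorems. The first follows from one field automorphism of $\mathbb C$. The second follows by differentiating the expected dimension of a kernel, with no concentration inequality and no estimate of an operator norm. At sampling rate $p$, the failure probability is at most $\dim(X)(1-p)^{1/\operatorname{coh}(X)}$.

## Contents

1. Introduction
2. Theory of Generic Identifiability
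3. Conclusion

## 1. Introduction

### 1.1 Matrix Completion

In matrix completion, one sees some entries of a low-rank matrix and wants to infer the rest. Before choosing an algorithm, one can ask whether the observations determine the matrix at all, either uniquely or up to finitely many choices.

Candès and Recht [3] proved recovery guarantees for incoherent matrices, and Singer and Cucuringu [13] connected the question to rigidity theory. Building on Király and Tomioka [9], Király, Theran, Tomioka and Uno [8] treated generic matrices. Their paper has two principal theorems, one for fixed masks and one for random masks, and we prove both.

The *genericity theorem* [8, Theorems 2.3.5 and 2.4.4] says that the dimension and the cardinality of the set of completions are the same for almost every matrix of a given rank. Its proof invokes upper semicontinuity of fiber dimension and purity of the branch locus.

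The *sampling theorem* [8, Theorem 2.7.8] is also the main theorem of Király and Theran [7]. It provides an absolute constant $C$ with the following property. If each coordinate of an irreducible variety $X\subseteq\mathbb C^n$ is observed independently with probability
$$p\ge C\lambda\operatorname{coh}(X)\log n,\qquad\lambda\ge1,$$
then the resulting projection is generically finite with probability at least $1-3n^{-\lambda}$.

The proofs in [7, 8] use the inequalities of Rudelson and Talagrand to show that rescaled sampling is nearly an isometry on a tangent space. They then pass to $X$ by semicontinuity. The usual shortcut for the first step is the matrix Chernoff bound, which Tropp [14] derives from Lieb's concavity theorem. Recent work on nuclear norm minimization controls the tangent space by that bound (Yan et al. [16, Lemma 5]) or by high trace moments (Hariri [4]). All these arguments bound a smallest singular value. For identifiability, it is enough to show that a kernel is zero.

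### 1.2 Results

The two proofs can be read independently after Section 2.1.

- In Section 2.2, we prove the genericity theorem for full and partial maskings at once, on any irreducible variety. An automorphism of $\mathbb C$ carries one generic fiber onto another, so neither fiber has to be analyzed.

- In Section 2.3.1, we prove the sampling theorem with $C=2$ and without the factor $3$. Let $K$ be the space of tangent vectors that vanish on the sample, and let $q=1-p$. The whole probabilistic argument is
$$q\,\frac{d}{dq}\,\mathbb E\dim K\;=\;\mathbb E\,|\operatorname{supp}K|\;\ge\;\frac{\mathbb E\dim K}{\operatorname{coh}(T_xX)}.$$
The equality is the chain rule, and the inequality is a trace computation.

- In Section 2.3.2, we deduce the sampling bound for low-rank matrices [8, Corollary 2.7.11].

No result of [8] is used. The background consists of the inverse function theorem, transcendence bases, uniqueness of algebraic closures, and the basic facts on dimension recalled in Section 2.1.

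### 1.3 Acknowledgements

The ingredients have earlier sources. Conjugacy of generic points is a classical principle from Weil's foundations [15], and Section 2.2 is an application of it. The trace inequality (1) appears in Yan et al. [16, equation (2)], and a related count for Parseval frames appears in Bodmann, Casazza, Paulsen and Speegle [1]. The differentiation in (2) is the formula of Margulis [10] and Russo [12], whose proof we include.

The closest probabilistic work concerns random spanning sets in matroids and polymatroids: see Polesskii [11], Karger [6], and Călinescu, Chekuri and Vondrák [2]. The idea of following the rank deficiency comes from that literature. In matrix completion, Hariri [5, Section 3] reports a direct spanning argument for sampled rows and columns, and Yan et al. [16, Appendix B] use support sizes to study identifiability over arbitrary fields. We have not compared those two arguments with ours in detail, and we claim no priority for Lemma 2.3.4 as a statement about linear spaces. Our contribution is the resulting direct proof for varieties, which needs no packing of bases and no transfer between sampling models.

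## 2. Theory of Generic Identifiability

### 2.1 Maskings and Their Fibers

Throughout, $X\subseteq\mathbb C^n$ is an irreducible algebraic variety of dimension $d$. We use three standard facts:

- The function field $\mathbb C(X)$ has transcendence degree $d$ over $\mathbb C$.
- Smooth points exist. Near a smooth point $x$, the variety is a complex manifold of dimension $d$. We regard its tangent space $T_xX$ as a linear subspace of $\mathbb C^n$.
- Every proper subvariety of $X$ is a null set for the $2d$-dimensional Hausdorff measure on $X$.

As in [8, Definition 2.2.1], a statement holds for *generic* $x\in X$ if it holds outside a null set.

**Definition 2.1.1.** For $S\subseteq[n]=\{1,\dots,n\}$, the *masking* $\Omega_S:X\to\mathbb C^S$ sends $x$ to $x_S=(x_i)_{i\in S}$. For $S\subseteq T\subseteq[n]$ and $x\in X$, put
$$F_{T/S}(x)=\{y_T\;;\;y\in X,\ y_S=x_S\}.$$
The dimension of this set means that of its Zariski closure. We call $\Omega_S$ *generically finite* if $F_{[n]/S}(x)=\Omega_S^{-1}(\Omega_S(x))$ is finite for generic $x$.

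Thus $S$ lists the observed coordinates, $T$ lists the wanted ones, and $F_{T/S}(x)$ is the set of possible answers.

**Example 2.1.2.** Let $1\le r\le\min(m_1,m_2)$, and let $X=\mathcal M(m_1\times m_2,r)$ be the set of complex $(m_1\times m_2)$-matrices of rank at most $r$. It is cut out by minors, which have rational coefficients. It is irreducible because it is the image of an affine space under $(U,V)\mapsto UV^\top$. Here $S$ is a mask, and $F_{T/S}(A)$ is the fiber at $A$ of a partial masking in the sense of [8]. When $T$ contains every position, this is the set of all completions.

### 2.2 Genericity

**Question 2.2.1.** How does $F_{T/S}(x)$ depend on $x$?

Fix a countable field $k\subseteq\mathbb C$ containing the coefficients of a finite set of equations for $X$. For matrices, take $k=\mathbb Q$.

**Definition 2.2.2.** A point $x\in X$ is *$k$-generic* if every polynomial over $k$ that vanishes at $x$ vanishes on all of $X$.

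There are only countably many polynomials over $k$. The points that are not $k$-generic therefore lie in countably many proper subvarieties, and form a null set.

**Theorem 2.2.3 (genericity theorem).** *Let $S\subseteq T\subseteq[n]$. The dimension and the cardinality of $F_{T/S}(x)$ are the same for all $k$-generic $x\in X$.*

*In particular, for a generic matrix of rank $r$ and a full or partial masking, the rank and the mask determine*

(i) *the dimension of the fiber;*

(ii) *the number of points in the fiber;*

(iii) *whether the completion is unique.*

*Proof.* Let $x$ and $x'$ be $k$-generic. They satisfy the same polynomial relations over $k$, so $x_i\mapsto x_i'$ defines an isomorphism of fields $k(x)\to k(x')$ fixing $k$.

Both fields are countable, so a transcendence basis of $\mathbb C$ over either one has the cardinality of the continuum. Extend the isomorphism by a bijection between two such bases, and then to the algebraic closures. This gives an automorphism $\sigma$ of $\mathbb C$ that fixes $k$ and, acting on each coordinate, sends $x$ to $x'$.

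Since $\sigma$ and $\sigma^{-1}$ fix the equations of $X$, we have $\sigma(X)=X$. Moreover, $\sigma$ commutes with coordinate projections. Hence
$$\sigma\bigl(F_{T/S}(x)\bigr)=F_{T/S}(x').$$
The bijection $\sigma$ of $\mathbb C^T$ maps the zero set of a polynomial onto the zero set of the polynomial obtained by applying $\sigma$ to its coefficients. The same holds for $\sigma^{-1}$. So $\sigma$ is a Zariski homeomorphism, and it preserves cardinality and dimension.

Example 2.1.2 now gives (i) and (ii). Statement (iii) is the case of cardinality one. □

**Remark 2.2.4.** Taking $T=S\cup\{i\}$ shows that finite or unique recoverability of a single entry also depends only on positions. The exceptional set in the proof is a countable union of proper subvarieties, so it has probability zero under the generic sampling of [8, Section 2.2.2].

### 2.3 Sufficient Sampling Densities

#### 2.3.1 Random Maskings of a Variety

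From now on, $S$ contains each $i\in[n]$ independently with probability $p$.

**Question 2.3.1.** How large must $p$ be for $\Omega_S$ to be generically finite with high probability?

The answer involves the coherence defined in [8, Definitions 2.7.2 and 2.7.5].

**Definition 2.3.2.** For a linear subspace $H\subseteq\mathbb C^n$ with orthogonal projection $P_H$, and for the variety $X$, put
$$\operatorname{coh}(H)=\max_i\|P_He_i\|^2,\qquad \operatorname{coh}(X)=\inf_{x\text{ smooth}}\operatorname{coh}(T_xX).$$
We also write
$$H_S=\{h\in H\;;\;h_S=0\},\qquad\operatorname{supp}H=\{i\;;\;h_i\ne0\text{ for some }h\in H\}.$$

If $d=0$, then $X$ is a point and every masking is finite. We therefore assume $d\ge1$. Since $\sum_i\|P_He_i\|^2=\dim H$, we then have $\operatorname{coh}(X)\ge d/n>0$.

The proof of the next theorem uses two lemmas, which are proved directly after it.

**Theorem 2.3.3 (sampling theorem).** *For every $p\in[0,1]$,*
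$$\Pr(\Omega_S\text{ is not generically finite})\le d\,(1-p)^{1/\operatorname{coh}(X)}.$$
*In particular, if $\lambda\ge1$ and $p\ge2\lambda\operatorname{coh}(X)\log n$, then $\Omega_S$ is generically finite with probability at least $1-n^{-\lambda}$.*

*Proof.* Fix a smooth point $x$ and put $H=T_xX$. By Lemma 2.3.5, failure implies $\dim H_S\ge1$. By Lemma 2.3.4, the failure probability is therefore at most
$$\mathbb E\dim H_S\le d\,(1-p)^{1/\operatorname{coh}(H)}.$$
The failure event does not involve $x$, so we may let $\operatorname{coh}(T_xX)$ tend to its infimum. This proves the first claim. Under the hypothesis of the second, the bound is at most
$$d\,e^{-p/\operatorname{coh}(X)}\le n^{1-2\lambda}\le n^{-\lambda}.\qquad\square$$

The first lemma contains all of the probability.

**Lemma 2.3.4.** *Let $H\subseteq\mathbb C^n$ be a linear subspace of dimension $d\ge1$ and coherence $\mu$. Then*
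$$\mathbb E\dim H_S\le d\,(1-p)^{1/\mu}.$$

*Proof.* Let $K\subseteq H$ be a subspace. Then $\|P_Ke_i\|^2\le\|P_He_i\|^2\le\mu$ for all $i$, and $P_Ke_i=0$ for $i\notin\operatorname{supp}K$. Hence
$$\dim K=\sum_i\|P_Ke_i\|^2\le\mu\,|\operatorname{supp}K|.\tag{1}$$

Put $q=1-p$ and $f(q)=\mathbb E\dim H_S$. This is a polynomial with $f(0)=0$ and $f(1)=d$. To differentiate it, temporarily give each coordinate its own probability $q_i$ of being unobserved. Conditioning on coordinate $i$ gives
$$f=q_i\,\mathbb E\dim H_{S\setminus\{i\}}+(1-q_i)\,\mathbb E\dim H_{S\cup\{i\}},$$
and neither expectation depends on $q_i$.

Imposing the equation $h_i=0$ on a subspace lowers its dimension by one if $i$ is in its support, and changes nothing otherwise. Therefore
$$q_i\frac{\partial f}{\partial q_i}=\Pr(i\notin S)\,\Pr\bigl(i\in\operatorname{supp}H_{S\setminus\{i\}}\bigr)=\Pr(i\in\operatorname{supp}H_S).$$
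The last equality holds because the two events in the middle are independent, and their intersection is the event on the right.

Sum over $i$ and set every $q_i$ equal to $q$. The chain rule and (1) give
$$qf'(q)=\mathbb E\,|\operatorname{supp}H_S|\ge f(q)/\mu.\tag{2}$$
Thus $q^{-1/\mu}f(q)$ is nondecreasing on $(0,1]$, so it is at most $f(1)=d$. □

The second lemma is the usual Jacobian criterion. We prove it directly.

**Lemma 2.3.5.** *Let $x\in X$ be smooth, let $H=T_xX$, and let $S\subseteq[n]$ be a set with $H_S=0$. Then $\Omega_S$ is generically finite.*

*Proof.* The coordinates in $S$ span the dual space of $H$. Choose $B\subseteq S$ of size $d$ such that the projection $H\to\mathbb C^B$ is an isomorphism. By the inverse function theorem, $\Omega_B(X)$ contains an open ball, so no nonzero polynomial vanishes on it. The $d$ coordinate functions indexed by $B$ are therefore a transcendence basis of $\mathbb C(X)$.

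Consequently, for each $j\in[n]$ there is a nonzero polynomial $g_j$ with
$$g_j(z_B,z_j)=0\qquad\text{for all }z\in X.$$
Let $a_j$ be its leading coefficient in the last variable, and let $a=a_1\cdots a_n$. Since $a$ is a nonzero polynomial, the equation $a(y_B)=0$ defines a proper subvariety of $X$.

Take $y\in X$ outside this subvariety. If $z\in X$ and $z_S=y_S$, then each $z_j$ is a root of the nonzero univariate polynomial $g_j(y_B,\cdot\,)$. There are only finitely many such $z$. □

The block example of Király and Theran [7] shows that the bounds are sharp.

**Example 2.3.6.** Split $[n]$ into $d$ blocks of size $\ell$, and let $X=H$ consist of the vectors that are constant on each block. The coherence is $1/\ell$, and $\dim H_S$ counts the blocks missed by $S$. Its expectation is $\beta=d(1-p)^\ell$, so Lemma 2.3.4 is an equality for every $p$. The failure probability is
$$1-\bigl(1-(1-p)^\ell\bigr)^d\ge1-e^{-\beta},$$
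which agrees to first order, as $\beta\to0$, with the bound $\beta$ of Theorem 2.3.3.

#### 2.3.2 Random Maskings of a Low-Rank Matrix

To apply the theorem to matrices, we need one tangent space of small coherence. Fourier bases supply it explicitly, replacing the existence theorem for tight frames used in [8].

**Proposition 2.3.7.** *The variety $\mathcal M(m_1\times m_2,r)$ has dimension $d=r(m_1+m_2-r)$ and coherence $d/(m_1m_2)$.*

*Proof.* Let $(u_a)$ and $(v_b)$ be the orthonormal Fourier bases of $\mathbb C^{m_1}$ and $\mathbb C^{m_2}$. The matrices $u_av_b^\top$ form an orthonormal basis of the matrix space, and all their entries have squared modulus $1/(m_1m_2)$. Passing to coordinates in this basis preserves rank.

In these coordinates, $A=\sum_{a\le r}u_av_a^\top$ becomes $\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$. A block matrix $\left(\begin{smallmatrix}Q&Y\\Z&W\end{smallmatrix}\right)$ with $Q$ invertible of size $r$ has rank at most $r$ exactly when $W=ZQ^{-1}Y$. So the variety is a smooth graph near $A$, and its tangent space at $A$ is $\{W=0\}$.

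This space has an orthonormal basis consisting of the $d$ matrices $u_av_b^\top$ with $\min(a,b)\le r$. The projection of every matrix unit onto it therefore has squared norm $d/(m_1m_2)$. This attains the lower bound noted after Definition 2.3.2. □

**Corollary 2.3.8.** *Observe each entry of an $(m_1\times m_2)$-matrix independently with probability $p$, and put $d=r(m_1+m_2-r)$. The mask is finitely completable in rank $r$ with probability at least*
$$1-d\,(1-p)^{m_1m_2/d}.$$
*For $\lambda\ge1$, this is at least $1-(m_1m_2)^{-\lambda}$ whenever $p\,m_1m_2\ge2\lambda d\log(m_1m_2)$.*

*Proof.* Insert Proposition 2.3.7 into Theorem 2.3.3. □

## 3. Conclusion

Both theorems of [8] follow at full strength from elementary arguments. For a fixed mask, almost all fibers are conjugate under automorphisms of $\mathbb C$, so they have the same dimension and cardinality. For a random mask, low coherence forces the unobserved tangent directions to have large support, and the expected size of that support controls how fast their dimension falls. The argument gives no bound on conditioning, which is why it can dispense with matrix concentration.

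## References

[1] B. G. Bodmann, P. G. Casazza, V. I. Paulsen, and D. Speegle. Spanning and independence properties of frame partitions. arXiv:1004.2446, 2010.

[2] G. Călinescu, C. Chekuri, and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures Algorithms*, 35:418–430, 2009.

[3] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9:717–772, 2009.

[4] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[5] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

[6] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming*, 82:41–81, 1998.

[7] F. J. Király and L. Theran. Coherence and sufficient sampling densities for reconstruction in compressed sensing. arXiv:1302.2767, 2013.

[8] F. J. Király, L. Theran, R. Tomioka, and T. Uno. The algebraic combinatorial approach for low-rank matrix completion. Oberwolfach Preprint OWP 2013-05, 2013.

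[9] F. J. Király and R. Tomioka. A combinatorial algebraic approach for the identifiability of low-rank matrix completion. *ICML*, 2012.

[10] G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10(2):101–108, 1974.

[11] V. P. Polesskii. Lower bounds on full rank probability in random matroids. *Problems Inform. Transmission*, 29:350–357, 1993.

[12] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56:229–237, 1981.

[13] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31:1621–1641, 2010.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[15] A. Weil. *Foundations of Algebraic Geometry*. American Mathematical Society, 1946.

[16] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
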